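\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newenvironment{pf}[1]{\medskip\noindent\textsc{#1.}\ }{\hfill$\Box$\medskip}

\title{Multivariate deformation models with Wasserstein barycenters:\\
estimation, null distribution and goodness of fit\\ up to dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
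We consider $J\ge2$ samples of size $n$ in $\R^d$, $d\ge2$, obtained from an unknown template by smooth, regularly identifiable parametric deformations. The template has a smooth positive density on a smooth convex body. We prove, for all fixed $J$ and $d$, a second order expansion of the Wasserstein variation of the samples around their barycenter. It shows that the estimator minimizing the variation has error $O_P(n^{-1/2}+n^{-2/d})$ and is asymptotically normal for $d\le3$. It also gives the null distribution of the centered minimal variation, which is a Gaussian quadratic form for $d=2,3$ and is normal for $d=4$. A test based on permuting the aligned observations is asymptotically exact for $d\le4$. This threshold is sharp: for every $d\ge5$, in the two-sample scale model, the same test rejects the true model with probability tending to one.
\end{abstract}

\section{Introduction}

Point clouds recorded under different conditions often differ by a change of position, of scale or of calibration. Before pooling them one would like to estimate these deformations, and to check that nothing else distinguishes the clouds. This leads to the model
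$$X_{i,j}=\varphi_{j,\theta^\star}^{-1}(\eps_{i,j}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
in which the $\eps_{i,j}$ are i.i.d.\ and their law $\mu$, the template, is unknown.

On the real line, Wasserstein methods for such questions go back to \citet{MC} and \citet{FM05}. \citet{DLL} proposed to minimize the \emph{Wasserstein variation} of the warped samples, that is, their mean squared distance to their barycenter. They showed that the minimizer is asymptotically normal, found the limit law of $n$ times the minimum under the model, and derived a goodness of fit test. Their proofs use quantile functions. \citet{DGLL} define the statistic on $\R^d$, but their limit theorems are again univariate, and they leave higher dimensions open.

The difficulty is that for $d\ge2$ the variation of perfectly aligned samples is already of order $n^{-2/d}$, with an extra logarithm in the plane. An error of $n^{-1/2}$ in the parameter changes the population criterion by only $1/n$. First order limit theorems, such as those of \citet{DL19} and \citet{HMWM}, degenerate under the null, and the limit theory of \citet{BJGR} for minimum Wasserstein estimators is univariate. Finding null limits of transport costs is Problem 3 in the survey of \citet{survey}. It was recently solved for one uniform sample on the flat torus, compared with the uniform law itself, by \citet{FeM} for $d=2,3,4$ and by \citet{Feng} for $d\ge5$. Central limit theorems for one-sample potentials and their functionals in low dimension are due to \citet{GMS} and \citet{Kono}, and \citet{Xu} has expanded the mean two-sample cost in the plane. These recent works concern two marginals. The variation of $J\ge3$ samples is the value of a fully discrete multimarginal problem, for which there is no Monge--Amp\`ere equation to linearize.

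In this work we carry out the program of \citet{DLL} for parametric deformations in dimensions two to four, for any fixed number of samples, when the template has a smooth positive density on a smooth convex body. We also show that both the estimator and our test can break down from dimension five on. Everything follows from one expansion of the variation, Theorem~\ref{th:main}, which holds in all dimensions. We do not obtain a limit law for $d\ge5$.

The form of the expansion is the one suggested by the linearization of \citet{CLPS} and \citet{AST}. The idea of estimating the Hoeffding components of a transport cost by integrating by parts against its gradient is due to \citet{FeM}; Lemma~\ref{lem:var} turns it into a general inequality for several samples. Their analytic input comes from the regularity theory of \citet{GHO}. We replace it by a deterministic fourth moment bound for multimarginal plans, Theorem~\ref{th:L4}, which holds up to the boundary. For bipartite matching on the torus, moment bounds of this type were proved up to logarithmic factors by \citet{GKT}. Our argument in dimension four needs a bound without such factors.

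Section~\ref{s:model} describes the model and Section~\ref{s:exp} states the expansion. Estimation and the null distribution are treated in Section~\ref{s:param}, and the test in Section~\ref{s:test}. The proofs are collected in Section~\ref{s:app}.

\section{A deformation model for multivariate distributions}\label{s:model}

The integers $d\ge2$ and $J\ge2$ are fixed. We write $W_q$ for the Wasserstein distance of order $q$ and $\rightharpoonup$ for convergence in law. A bar over a quantity indexed by $j$ denotes its average over $j$. The squared Wasserstein variation of probabilities $\nu_1,\dots,\nu_J$ on $\R^d$ is
\begin{equation}\label{eq:V}
V^2(\nu_1,\dots,\nu_J)=\inf_\eta\frac1J\sum_{j=1}^JW_2^2(\nu_j,\eta)
=\min_\pi\int\frac1J\sum_{j=1}^J|y_j-\bar y|^2\,d\pi(y),
\end{equation}
where $\pi$ ranges over the plans with marginals $\nu_1,\dots,\nu_J$; see \citet{AC}. For $J=2$ it equals $W_2^2(\nu_1,\nu_2)/4$. The triangle inequality gives
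\begin{equation}\label{eq:lip}
|V(\nu_1,\dots,\nu_J)-V(\nu_1',\dots,\nu_J')|\le\max_jW_2(\nu_j,\nu_j').
\end{equation}

We observe $J$ independent i.i.d.\ samples $(X_{i,j})_{i\le n}$ and are given invertible maps $\varphi_{j,\theta}$ of $\R^d$, indexed by $\theta\in\Theta\subset\R^p$. Let $\mu_j(\theta)$ be the law of $\varphi_{j,\theta}(X_{1,j})$ and $\mu_{n,j}(\theta)$ its empirical version. Set
$$U(\theta)=V^2(\mu_1(\theta),\dots,\mu_J(\theta)),\qquad
U_n(\theta)=V^2(\mu_{n,1}(\theta),\dots,\mu_{n,J}(\theta)),\qquad T_n=\inf_\Theta U_n .$$
The hypothesis of interest is
\begin{equation}\tag{$\mathcal H$}\label{H}
\text{for some }\theta^\star\in\Theta,\text{ the variables }\eps_{i,j}=\varphi_{j,\theta^\star}(X_{i,j})\text{ have a common law }\mu .
\end{equation}
About the template we assume the following.
\begin{equation}\tag{\textbf{A1}}\label{A1}
\begin{gathered}
\mu\text{ is carried by a bounded open convex set }\Omega\text{ with }C^\infty\text{ boundary},\\
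\text{and its density }\rho\text{ is }C^\infty\text{ and positive on }\overline\Omega .
\end{gathered}
\end{equation}
Neither $\Omega$ nor $\rho$ is known to the statistician. Let $P_{n,j}$ be the empirical measure of $(\eps_{i,j})_{i\le n}$, and put
$$a_n=\E V^2(P_{n,1},\dots,P_{n,J}),\qquad
h=h_n=\begin{cases}\sqrt{(\log n)/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
The classical matching bounds, recalled in \eqref{eq:match}, give $a_n\le Ch^2$. For $d\ge3$ we also have $a_n\ge ch^2$, since a point of the first sample cannot be matched closer than its nearest neighbor in the second.

\section{Second order expansion of the Wasserstein variation}\label{s:exp}

Let $\cL u=-\rho^{-1}\operatorname{div}(\rho\nabla u)$ on $\Omega$, with Neumann boundary condition. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and let $e_0=1,e_1,\dots$ be eigenfunctions, orthonormal in $L^2(\mu)$. Let $K=K_n$ be the number of eigenvalues in $(0,h^{-2}]$. We define the truncated Green kernel $G_n(x,x')=\sum_{k=1}^K\lambda_k^{-1}e_k(x)e_k(x')$ and the degenerate $U$-statistic
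$$Q_n=\frac1{Jn(n-1)}\sum_{i\ne i'}\sum_{j,l=1}^J\Big(\mathbf 1_{j=l}-\frac1J\Big)G_n(\eps_{i,j},\eps_{i',l}).$$
For a vector field $v\in L^2(\mu)$, let $w[v]\in H^1(\Omega)$ be the $\mu$-centered function such that
$$\int\nabla w[v]\cdot\nabla u\,d\mu=\int v\cdot\nabla u\,d\mu\qquad\text{for all }u\in H^1(\Omega).$$
Thus $\nabla w[v]$ is the projection of $v$ on gradients. The rest of $v$ does not change $\mu$ to first order.

Given vector fields $b=(b_1,\dots,b_J)$, let $F_n(b)$ be the squared variation of the $J$ perturbed samples $(\eps_{i,j}+b_j(\eps_{i,j}))_{i\le n}$. Set
\begin{equation}\label{eq:LH}
L_n(b)=\frac2J\sum_{j=1}^J\int w[b_j-\bar b]\,dP_{n,j},\qquad
H(b)=\frac1J\sum_{j=1}^J\int|\nabla w[b_j-\bar b]|^2d\mu .
\end{equation}

\begin{theo}\label{th:main}
Assume \ref{A1} and let $\kappa=2/(d+4)$. For each $M$ there is a constant $C=C(d,J,\mu,M)$ such that, whenever $n\ge4$ and $t=\max_j\|b_j\|_{C^2(\overline\Omega)}\le Mh$,
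$$\big\|F_n(b)-a_n-Q_n-L_n(b)-H(b)\big\|_{L^2(\p)}\le C\Big(\frac{h^2}{\sqrt n}+th^2+t^2h^\kappa\Big).$$
\end{theo}

For $t$ of order $n^{-1/2}$ the right-hand side is $o(1/n)$ if $d\le3$ and $O(1/n)$ if $d=4$. At this precision the microscopic structure of the optimal plan enters only through the number $a_n$. By orthogonality,
\begin{equation}\label{eq:varQ}
\Var Q_n=\frac{2(J-1)}{J^2n(n-1)}\sum_{k=1}^K\lambda_k^{-2},
\end{equation}
and $\lambda_k$ is of order $k^{2/d}$ by Weyl's law. Taking $b=0$, we find that the variance of $V^2(P_{n,1},\dots,P_{n,J})$ is equivalent to \eqref{eq:varQ} for $d\le4$, and is $O(n^{-1-4/d})$ for $d\ge5$. The latter is the order that \citet{Feng} proved to be exact for one sample on the torus.

The error in linearizing the transport problem is quadratic in the displacements, so its variance involves their fourth moments. The next result controls them. For $y\in(\R^d)^J$ write $\ell(y)=\max_j|y_j-\bar y|$.

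\begin{theo}\label{th:L4}
Assume \ref{A1}. There is a constant $C=C(d,J,\mu)$ such that, for all finitely supported probabilities $\nu_1,\dots,\nu_J$ on $\overline\Omega$ and every optimal plan $\pi$ in \eqref{eq:V},
$$\int\ell^4\,d\pi+\max_{\operatorname{supp}\pi}\ell^{\,d+4}\le C\sum_{j=1}^JW_4^4(\nu_j,\mu).$$
\end{theo}

\section{Parametric deformations}\label{s:param}

In this section \ref{H} holds. We ask that the deformations be smooth.
\begin{equation}\tag{\textbf{A2}}\label{A2}
\begin{gathered}
\Theta\text{ is compact. For }\theta\text{ in a neighborhood of }\Theta,\text{ each }\varphi_{j,\theta}\text{ is a diffeomorphism}\\
\text{of }\R^d,\text{ and }(\theta,x)\mapsto\varphi_{j,\theta}(x)\text{ is }C^\infty .
\end{gathered}
\end{equation}
Let $R_j(x)$ be the $d\times p$ matrix of derivatives of $\theta\mapsto\varphi_{j,\theta}(\varphi_{j,\theta^\star}^{-1}(x))$ at $\theta^\star$. Applying $w[\cdot]$ to each column of $R_j-\bar R$ gives a function $w_j:\Omega\to\R^p$, and $\sum_jw_j=0$. Define symmetric $p\times p$ matrices $\Phi$ and $\Sigma$ by
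$$\gamma'\Phi\gamma=\frac2J\sum_{j=1}^J\int|\nabla(\gamma\cdot w_j)|^2d\mu,\qquad
\Sigma=\frac4{J^2}\sum_{j=1}^J\int w_jw_j'\,d\mu .$$
Regular identifiability means that
\begin{equation}\tag{\textbf{A3}}\label{A3}
\theta^\star\text{ is interior to }\Theta,\text{ it is the only zero of }U,\text{ and }\Phi\text{ is invertible.}
\end{equation}
On the line every vector field is a gradient, and $\Phi$ reduces to the Hessian used by \citet{DLL}. As an example, let $\varphi_{J,\theta}$ be the identity and let $\theta$ list $J-1$ invertible affine maps, with $\theta^\star$ interior to $\Theta$. If $\gamma'\Phi\gamma=0$, then $w[R_j\gamma]=0$ for all $j$, so the affine field $R_j\gamma$ generates a flow preserving $\mu$. Hence \ref{A3} holds as soon as the identity is the only affine map that preserves $\mu$.

\subsection{Estimation of the deformations}

Let $\hat\theta_n$ be a measurable minimizer of $U_n$ on $\Theta$, and let $r_n=\max(n^{-1/2},h^2)$.

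\begin{theo}\label{th:est}
Under \ref{H} and \ref{A1} to \ref{A3}, $\hat\theta_n-\theta^\star=O_P(r_n)$. If $d\le3$, then
$$\sqrt n(\hat\theta_n-\theta^\star)\rightharpoonup\mathcal N(0,\Phi^{-1}\Sigma\Phi^{-1}).$$
\end{theo}

Thus the estimator is $\sqrt n$-consistent for $d\le4$, although the empirical measures converge only at rate $h$. For $d\ge5$ the bound is $n^{-2/d}$, and Theorem~\ref{th:fail} shows that it can be attained.

\subsection{The minimal variation under the null}

Let $(\xi_{j,k})_{j\le J,\,k\ge1}$ be independent standard normal variables and $\tilde\xi_{j,k}=\xi_{j,k}-\frac1J\sum_l\xi_{l,k}$. For $d\le3$ the series
$$Q=\frac1J\sum_{k\ge1}\frac1{\lambda_k}\Big(\sum_{j=1}^J\tilde\xi_{j,k}^2-(J-1)\Big),\qquad
Y=\frac2J\sum_{j=1}^J\sum_{k\ge1}\tilde\xi_{j,k}\int w_je_k\,d\mu$$
converge in $L^2$, and $Y$ has law $\mathcal N(0,\Sigma)$.

\begin{theo}\label{th:null}
Under \ref{H} and \ref{A1} to \ref{A3}, $T_n=a_n+Q_n+O_P(r_n^2)$. If $d\in\{2,3\}$, then
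$$n(T_n-a_n)\rightharpoonup Q-\tfrac12Y'\Phi^{-1}Y .$$
If $d=4$, then, with $|\Omega|$ the volume of $\Omega$,
$$\frac n{\sqrt{\log n}}(T_n-a_n)\rightharpoonup\mathcal N(0,\varsigma^2),\qquad
\varsigma^2=\frac{(J-1)|\Omega|}{16\pi^2J^2}.$$
\end{theo}

The first limit is the multivariate form of Theorem 4.3 of \citet{DLL}. Their integrated squared Brownian bridges are replaced by $Q$, a series which now converges only after centering. In dimension four the correction for estimating $\theta^\star$ becomes negligible, and the limit depends on the template only through the volume of its support.

\section{Testing procedure}\label{s:test}

\subsection{Resampling the aligned observations}

The centering $a_n$ depends on $\mu$ and is much larger than the fluctuations of $T_n$. For this reason the test of \citet{DLL}, which uses bootstrap samples of size $m=o(n)$, does not carry over. Indeed, for $d\ge3$, Theorem~\ref{th:null} shows that $nT_n$ is of order $n^{1-2/d}$. By their Proposition 5.2 its bootstrap counterpart is $O_P(m^{1-2/d})$, so the true model would be rejected with probability tending to one.

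We use instead a scheme that keeps the sample size and creates no ties. Compute the residuals $\hat\eps_{i,j}=\varphi_{j,\hat\theta_n}(X_{i,j})$. Draw an independent uniform permutation $\sigma$ of the $nJ$ indices $(i,j)$, and set
$$X^\sigma_{i,j}=\varphi_{j,\hat\theta_n}^{-1}(\hat\eps_{\sigma(i,j)}).$$
Let $U_n^\sigma$ and $T_n^\sigma=\inf_\Theta U_n^\sigma$ be computed from these pseudo-observations. The $p$-value is
$$\hat p_n=\p\big(T_n^\sigma\ge T_n\mid(X_{i,j})\big).$$
It involves no tuning parameter. The residuals are not exchangeable, so its validity is not automatic.

\subsection{Goodness of fit and the critical dimension}

\begin{theo}\label{th:test}
Let $d\in\{2,3,4\}$. Under \ref{H} and \ref{A1} to \ref{A3},
$$\p(\hat p_n\le\alpha)\to\alpha\qquad\text{for every }\alpha\in(0,1).$$
If instead the samples have compactly supported laws, \ref{A2} holds and $\inf_\Theta U>0$, then $\hat p_n\to0$ in probability.
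\end{theo}

The restriction on the dimension cannot be removed.

\begin{theo}\label{th:fail}
Let $d\ge5$, $J=2$, $\varphi_{1,\theta}(x)=\theta x$, $\varphi_{2,\theta}(x)=x$ and $\Theta=[1/2,2]$. Assume \ref{H} with $\theta^\star=1$ and any template satisfying \ref{A1}. Then \ref{A2} and \ref{A3} hold, but
$$\frac{\hat\theta_n-1}{a_n}\to-\frac2{\int|x|^2d\mu}\qquad\text{and}\qquad\hat p_n\to0\qquad\text{in probability.}$$
\end{theo}

The reason is that shrinking a cloud lowers the cost of matching it. This biases $\hat\theta_n$ by an amount of order $n^{-2/d}$. The bias shifts the permutation distribution by an amount of order $n^{-4/d}$, which exceeds its spread when $d\ge5$.

\section{Appendix}\label{s:app}

Constants $c,C$ may depend on $d$, $J$, $\mu$ and, where these appear, on $M$ and on the deformations. For functions on $\Omega$, $\|\cdot\|_q$ is the norm of $L^q(\mu)$. By convexity, $\mu(B(x,r))\ge cr^d$ for $x\in\overline\Omega$ and bounded $r$. We use three groups of known facts.

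\emph{Matching bounds.} For every $q\ge1$,
\begin{equation}\label{eq:match}
\E W_q^q(P_{n,j},\mu)\le C_qh^q .
\end{equation}
For the uniform law on a cube, see \citet{AKT} and \citet{TY} if $d=2$, and \citet{GT} if $d\ge3$. Under \ref{A1}, $\mu$ is a Lipschitz image of that law, by \citet{GHKR} and \citet{DM}.

\emph{Elliptic estimates} \citep[Chapter 3]{Tro}. For centered $u$ satisfying the Neumann condition, for integers $s\ge0$ and for vector fields $v$,
\begin{equation}\label{eq:ell}
\|u\|_{H^{s+2}}\le C_s\|\cL u\|_{H^s},\qquad\|\nabla w[v]\|_4\le C\|v\|_4,\qquad\|w[v]\|_{C^2}\le C\|v\|_{C^2}.
\end{equation}

\emph{Pointwise Sobolev inequalities} \citep{BH}. Let $\M g$ be the Hardy--Littlewood maximal function of $|g|\mathbf 1_\Omega$, so that $\|\M g\|_q\le C_q\|g\|_q$ for $q>1$. Write $\tau_u(x,x')=u(x')-u(x)-\nabla u(x)\cdot(x'-x)$. Since $\Omega$ is bounded and convex, for $g\in H^1(\Omega)$, $u\in H^2(\Omega)$ and $x,x'$ outside a null set,
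\begin{align}
|g(x')-g(x)|&\le C|x-x'|\big(\M\nabla g(x)+\M\nabla g(x')\big),\label{eq:H1}\\
|\tau_u(x,x')|&\le C|x-x'|^2\big(\M\nabla^2u(x)+\M\nabla^2u(x')\big).\label{eq:H2}
\end{align}

We begin with the deterministic estimate.

\begin{pf}{Proof of Theorem \ref{th:L4}}
Put $W^4=\sum_jW_4^4(\nu_j,\mu)>0$. On an auxiliary space with expectation $\bE$, let $y\sim\pi$, and let $z_j\sim\mu$ be coupled with $y_j$ optimally for $W_4$. Set
$$\delta=\max_j|y_j-z_j|,\qquad S=\ell(y)+\delta,\qquad A=(\bE S^4)^{1/4}.$$
Then $\bE\delta^4\le W^4$ and $|z_j-z_l|\le2S$. We shall prove that $A\le CW$. In Steps 3 and 4 we may therefore assume $A>4W$.

\emph{Step 1: potentials.} Let $\mathsf c(y)=\frac12\sum_j|y_j-\bar y|^2=\min_z\frac12\sum_j|y_j-z|^2$. Linear programming duality gives functions $f_j^0$ on $\operatorname{supp}\nu_j$ with $\sum_jf_j^0(y_j)\le\mathsf c(y)$, with equality on $\operatorname{supp}\pi$. Define on $\R^d$
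$$g_j(z)=\min_{x\in\operatorname{supp}\nu_j}\big\{\tfrac12|x-z|^2-f_j^0(x)\big\},\qquad
f_j(x)=\min_{z\in\overline\Omega}\big\{\tfrac12|x-z|^2-g_j(z)\big\}.$$
Then $\sum_jg_j\ge0$, and $f_j\ge f_j^0$ on $\operatorname{supp}\nu_j$. Taking $z=x$, and then $z=\bar y$, we obtain
\begin{equation}\label{eq:dual}
\sum_jf_j\le0\ \text{ on }\overline\Omega,\qquad\sum_jf_j(y_j)=\mathsf c(y)\ \text{ on }\operatorname{supp}\pi,
\end{equation}
and we see that $\bar y$ attains the minimum defining $f_j(y_j)$. The function $\phi_j=\frac12|\cdot|^2-f_j$ is convex and its subgradients lie in $\overline\Omega$. With the notation $\partial f_j(x)=x-\partial\phi_j(x)$, we have $y_j-\bar y\in\partial f_j(y_j)$ on $\operatorname{supp}\pi$.

\emph{Step 2: a Lipschitz majorant of the gradients.} Call $(x,v)$ admissible if $v\in\partial f_j(x)$ for some $j$ and $r=|v|\ge100\dist(x,\Omega)$. Suppose $r>0$ and let $x_0=x-v/2$. Since $x-v\in\overline\Omega$, we have $r\le2\diam\Omega$ and $\dist(x_0,\Omega)\le r/200$. Hence $\mu(B(x_0,r/12))\ge cr^d$.

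Monotonicity of $\partial\phi_j$ gives $(y_j-x)\cdot(\bar y-x+v)\ge0$. If $y_j$ and $\bar y$ were both within $r/6$ of $x_0$, this product would be at most $(-\frac14+\frac16+\frac1{36})r^2<0$. Therefore
\begin{equation}\label{eq:heavy}
S\ge r/12\quad\text{whenever }z_j\in B(x_0,r/12).
\end{equation}
In particular $r^{d+4}\le CA^4$. The pairs $(y_j,y_j-\bar y)$ are admissible, so the bound on $\max\ell$ will follow from $A\le CW$.

For $N\ge1$ define
$$\Lambda_N(x')=W+\sup\big\{(|v|-|x-x'|/N)_+:(x,v)\text{ admissible}\big\}.$$
This function is $1/N$-Lipschitz and bounded by $C$. Let $a(z)=\sum_j\bE[S\mid z_j=z]$. By \eqref{eq:heavy}, $\Lambda_N\le W+C_N\M a$ on $\Omega$. So, when $A>4W$,
\begin{equation}\label{eq:Lam}
\|\Lambda_N\|_4\le C_NA .
\end{equation}
Write $\Lambda=\Lambda_1$. Whether or not $(x,v)$ is admissible,
\begin{equation}\label{eq:grad}
|v|\le\Lambda(x')+100|x-x'|\qquad\text{for }x\in\R^d,\ v\in\partial f_j(x),\ x'\in\overline\Omega .
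\end{equation}

\emph{Step 3: splitting the potentials.} We claim that for $u\in H^2(\Omega)$,
\begin{equation}\label{eq:weak}
\Big|\int\nabla u\cdot\nabla f_j\,d\mu\Big|\le C\sqrt{AW}\,\|\nabla u\|_{4/3}+CA^2\|u\|_{H^2}.
\end{equation}
Since $\bE u(z_l)=\bE u(z_j)$, inequality \eqref{eq:H2} gives $|\bE\nabla u(z_j)\cdot(z_j-z_l)|\le CA^2\|u\|_{H^2}$. Averaging over $l$,
\begin{equation}\label{eq:weak1}
|\bE\nabla u(z_j)\cdot(y_j-\bar y)|\le2W\|\nabla u\|_{4/3}+CA^2\|u\|_{H^2}.
\end{equation}
It remains to replace $y_j-\bar y$ by $\nabla f_j(z_j)$. Let $\eta=\sqrt{W/A}\le1$ and $\omega(x)=\diam\partial f_j(\overline B(x,\eta\Lambda(x)))$. By \eqref{eq:grad}, $\omega\le C\Lambda$ on $\Omega$. Treating the cases $\delta\le\eta\Lambda(z_j)$ and $\delta>\eta\Lambda(z_j)$ separately, we get
\begin{equation}\label{eq:weak2}
|y_j-\bar y-\nabla f_j(z_j)|\le\omega(z_j)+C\delta/\eta .
\end{equation}
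A convex function $\phi$ satisfies $\diam\partial\phi(\overline B(x',s))\le Cs^{1-d}\Delta\phi(B(x',2s))$. To see this, subtract an affine function, bound the Lipschitz constant on the smaller ball by $C/s$ times the mean of $|\phi|$ on the larger one, and apply Poincar\'e's inequality twice. Estimates of this kind are used by \citet{CDM}. By \eqref{eq:grad} and the divergence theorem, $\Delta\phi_j(B(x,4\Lambda(x)))\le C\Lambda(x)^d$ for $x\in\Omega$. Taking $s=\frac32\eta\Lambda(x)$ and integrating in $x'$ gives
\begin{equation}\label{eq:osc}
\int_{\Omega\cap B(x,\Lambda(x)/2)}\omega(x')\,dx'\le C\eta\Lambda(x)^{d+1}.
\end{equation}
By \eqref{eq:H1}, $|\nabla u(x')|$ exceeds the mean of $|\nabla u|$ over $\Omega\cap B(x',\Lambda(x')/4)$ by at most $C\Lambda(x')\M\M\nabla^2u(x')$. For $x$ in that set, $\Lambda(x)$ is comparable to $\Lambda(x')$ and $x'\in B(x,\Lambda(x)/2)$. So Fubini's theorem, \eqref{eq:osc} and \eqref{eq:Lam} yield
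$$\int|\nabla u|\,\omega\,d\mu\le C\eta\int\Lambda|\nabla u|\,d\mu+C\int\Lambda^2\M\M\nabla^2u\,d\mu
\le C\eta A\|\nabla u\|_{4/3}+CA^2\|u\|_{H^2}.$$
As $\eta A=W/\eta=\sqrt{AW}$, this bound, \eqref{eq:weak1} and \eqref{eq:weak2} prove \eqref{eq:weak}.

By the Hahn--Banach theorem, $\int\nabla u\cdot\nabla f_j\,d\mu=\int\nabla u\cdot v\,d\mu+\chi(u)$, with $\|v\|_4\le C\sqrt{AW}$ and $|\chi(u)|\le CA^2\|u\|_{H^2}$. Put $f_j^1=w[v]+\int f_j\,d\mu$ and $f_j^2=f_j-f_j^1$. The choice $u=\cL^{-1}f_j^2$ gives $\|f_j^2\|_2^2=\chi(u)$. Hence, by \eqref{eq:ell},
\begin{equation}\label{eq:split}
\|\nabla f_j^1\|_4\le C\sqrt{AW},\qquad\|f_j^2\|_2\le CA^2 .
\end{equation}

\emph{Step 4: a weighted energy inequality.} From \eqref{eq:dual} and \eqref{eq:grad},
$$S^2\le4\sum_j\big(f_j(z_j)-f_j(z_1)\big)+C\delta\sum_j(\Lambda(z_j)+\delta).$$
Let $N\ge4$, $\Gamma_j=\Lambda_N(z_j)$ and $I^2=\bE\Gamma_1^2S^2$. Multiply the last inequality by $\Gamma_1^2$ and take expectations. By \eqref{eq:H1}, \eqref{eq:Lam}, \eqref{eq:split} and H\"older's inequality, the functions $f_j^1$ and the terms containing $\delta$ contribute at most $C_NA^3\sqrt{AW}$. Since $z_1$ and $z_j$ have the same law, and $|\Gamma_1^2-\Gamma_j^2|\le4S(\Gamma_1+S)/N$,
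$$\bE\,\Gamma_1^2\big(f_j^2(z_j)-f_j^2(z_1)\big)=\bE(\Gamma_1^2-\Gamma_j^2)f_j^2(z_j)\le\frac CN(I+A^2)A^2 .$$
Thus, with $C$ independent of $N$,
\begin{equation}\label{eq:cacc}
I^2\le C_NA^3\sqrt{AW}+\frac CN(I+A^2)A^2 .
\end{equation}
On the other hand, admissibility of $(y_j,y_j-\bar y)$ gives $\ell(y)\le\Gamma_1+2S/N$, and so $S\le2\Gamma_1+2\delta$. It follows that $A^2\le2I+2AW$, whence $A^2\le4I$. For a large fixed $N$ the last term of \eqref{eq:cacc} is then at most $I^2/2$. We conclude that $A^4\le CA^3\sqrt{AW}$, that is, $A\le CW$.
\end{pf}

If the $\nu_j$ are only supported within distance $t\le1$ of $\Omega$, a homothety of ratio $(1+Ct)^{-1}$ maps them into $\overline\Omega$ and preserves optimality. Theorem~\ref{th:L4} then holds with $Ct^4$ added to its right-hand side, and we use it in this form.

The next two lemmas prepare the proof of Theorem~\ref{th:main}.

\begin{lem}\label{lem:spec}
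We have
\begin{equation}\label{eq:spec}
\sup_{x\in\Omega}\sum_{k=1}^K\Big(\frac{e_k(x)^2}{\lambda_k}+\frac{|\nabla e_k(x)|^2}{\lambda_k^2}\Big)\le Cnh^2 .
\end{equation}
Moreover, for $u$ in the span of $e_1,\dots,e_K$, the function
$$u^\sharp(z)=|\nabla u(z)|+\M\nabla^2u(z)+\sup_{x\in\Omega}(1+|x-z|/h)^{-d}|\nabla^2u(x)|$$
satisfies $\|u^\sharp\|_2\le C\|\cL u\|_2$.
\end{lem}

\begin{pf}{Proof}
Let $0<r\le1$ and let $u$ be a combination of the $e_k$ with $0<\lambda_k\le r^{-2}$. By \eqref{eq:ell}, $\|u\|_{H^s}\le C_sr^{-s}\|u\|_2$ and $\|u\|_{H^{s+2}}\le C_sr^{-s}\|\cL u\|_2$. The Sobolev inequality at scale $r$ reads
\begin{equation}\label{eq:sob}
|g(x)|^2\le Cr^{-d}\sum_{s=0}^dr^{2s}\int_{\Omega\cap B(x,r)}|\nabla^sg|^2 .
\end{equation}
Applied to $u$ and $\nabla u$, it gives by duality $\sum_{0<\lambda_k\le r^{-2}}(e_k^2+r^2|\nabla e_k|^2)\le Cr^{-d}$. A dyadic summation bounds the left side of \eqref{eq:spec} by $Ch^{2-d}$ if $d\ge3$, and by $C\log n$ if $d=2$. This proves \eqref{eq:spec}.

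Now apply \eqref{eq:sob} to $\nabla^2u$ with $r=h$. The square of the supremum in $u^\sharp(z)$ is at most
$$C\int_\Omega h^{-d}(1+|x-z|/h)^{-2d}\sum_{s=0}^dh^{2s}|\nabla^{s+2}u(x)|^2dx,$$
and the integral of this over $z$ is at most $C\|\cL u\|_2^2$. The other two terms of $u^\sharp$ have norm at most $C\|u\|_{H^2}$.
\end{pf}

Call a function of the array $\eps=(\eps_{i,j})$ symmetric if it is invariant under permutations within each column $j$. Let $\nabla_{i,j}$ and $\E_{i,j}$ denote differentiation and integration in $\eps_{i,j}$ alone. Define
$$\mathcal E(F)=\sum_{i,j}\E|\nabla_{i,j}F|^2,\quad
\mathsf D_{j,k}F=\frac1{\lambda_k}\sum_i\nabla e_k(\eps_{i,j})\cdot\nabla_{i,j}F,\quad
\mathsf A_{j,k}F=\sum_i\E_{i,j}[e_k(\eps_{i,j})F].$$

\begin{lem}\label{lem:var}
Let $n\ge4$ and let $F$ be symmetric and Lipschitz. Let $F^0$ be a symmetric linear combination of products $e_k(\eps_{i,j})e_{k'}(\eps_{i',j'})$ with $(i,j)\ne(i',j')$ and $0\le k,k'\le K$. Then
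$$\Var(F-F^0)\le Ch^2\mathcal E(F)+\frac4n\sum_{j=1}^J\sum_{k=1}^K\E(\mathsf D_{j,k}F-\mathsf A_{j,k}F^0)^2 .$$
\end{lem}

\begin{pf}{Proof}
For $\alpha\in\mathbb N^{n\times J}$, let $\langle F\rangle_\alpha$ be the coefficient of $F$ on $\prod_{i,j}e_{\alpha_{i,j}}(\eps_{i,j})$. Then $\mathcal E(F)=\sum_\alpha(\sum_{i,j}\lambda_{\alpha_{i,j}})\langle F\rangle_\alpha^2$. Suppose that $\alpha$ has an entry larger than $K$, or more than $n/2$ nonzero entries. Then $\langle F^0\rangle_\alpha=0$ and $\sum\lambda_{\alpha_{i,j}}\ge ch^{-2}$, because $h^2\ge1/n$. These indices contribute at most $Ch^2\mathcal E(F)$ to the variance.

For the others, fix $j$ and $1\le k\le K$. Write $Z_k=\mathsf D_{j,k}F-\mathsf A_{j,k}F^0$, and let $Z_{i,k}=\lambda_k^{-1}\nabla e_k(\eps_{i,j})\cdot\nabla_{i,j}F$. Let $\beta$ have $s<n/2$ nonzero entries in column $j$, and put $\mathcal I=\{i:\beta_{i,j}=0\}$. For $i\in\mathcal I$, let $\beta(i,k)$ be $\beta$ with the entry $(i,j)$ set to $k$. Integration by parts gives $\langle Z_{i,k}\rangle_\beta=\langle F\rangle_{\beta(i,k)}$, with no boundary term since $e_k$ satisfies the Neumann condition. Consequently
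$$\langle Z_k\rangle_\beta=\sum_{i\in\mathcal I}\langle F-F^0\rangle_{\beta(i,k)}+\sum_{i\notin\mathcal I}\langle Z_{i,k}\rangle_\beta .$$
The first sum has at least $n/2$ terms, all equal by symmetry. The second has $s$ terms. Hence
$$\sum_{i\in\mathcal I}\langle F-F^0\rangle_{\beta(i,k)}^2\le\frac4n\Big(\langle Z_k\rangle_\beta^2+s\sum_i\langle Z_{i,k}\rangle_\beta^2\Big).$$
A remaining index $\alpha$ with $s+1$ nonzero entries in column $j$ equals $\beta(i,k)$ for exactly $s+1$ triples $(\beta,i,k)$. Divide by $s+1$ and sum over $\beta$ and $k$. By Parseval's identity, the remaining indices with a nonzero $j$th column contribute at most $\frac4n\sum_k(\E Z_k^2+\sum_i\E Z_{i,k}^2)$. Finally $\sum_kZ_{i,k}^2\le Cnh^2|\nabla_{i,j}F|^2$ by \eqref{eq:spec}. Summing over $j$ ends the proof.
\end{pf}

After a permutation, the error in a residual depends on the sample it came from. We therefore prove Theorem~\ref{th:main} in a more general form. Let $(m_{i,j})$ be marks with values in $\{1,\dots,J\}$, independent of $\eps$. They are \emph{independent} if they are i.i.d.\ uniform. They are \emph{balanced} if the array is uniform among those taking each value $n$ times. For an array $b=(b_{j,m})$ of vector fields, let $F_n(b)$ be the squared variation of the samples
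$$y_{i,j}=\eps_{i,j}+b_{j,m_{i,j}}(\eps_{i,j}).$$
Put $b_j=\frac1J\sum_mb_{j,m}$ and define $L_n(b)$ and $H(b)$ by \eqref{eq:LH}. Let $t=\max_{j,m}\|b_{j,m}\|_{C^2}$ and $t_0=\max_j\|b_j\|_{C^2}\le t$.

\begin{prop}\label{prop:marks}
Assume \ref{A1}, $n\ge4$ and $t\le Mh$. Then $F_n(b)-a_n-Q_n-L_n(b)-H(b)$ has norm at most $C(h^2/\sqrt n+t_0h^2+t^2h^\kappa)$, in $L^2(\p)$ for independent marks and in $L^1(\p)$ for balanced marks.
\end{prop}

Theorem~\ref{th:main} is the case where $b_{j,m}$ does not depend on $m$.

\begin{pf}{Proof}
We may take $n$ so large that $t\le1/2$. Write $F=F_n(b)$. In Steps 1 to 3 the marks are independent.

\emph{Step 1: reduction to Lemma \ref{lem:var}.} Condition on $\eps$ and the marks, and let $\bE$ refer to the following auxiliary variables. The indices $(i_1,\dots,i_J)$ have uniform marginals and are coupled optimally for \eqref{eq:V}. We put $x_j=\eps_{i_j,j}$, $y_j=y_{i_j,j}$ and $\beta_j=y_j-x_j$. The point $z_j\sim\mu$ is coupled with $x_j$ optimally for $W_{4d+4}$. Set
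$$\delta=\max_j|x_j-z_j|,\qquad S=\ell(y)+t+\delta(1+\delta/h)^d .$$
All the points $x_j,y_j,z_j$, $j\le J$, lie within $2S$ of one another. By Theorem~\ref{th:L4} and \eqref{eq:match},
\begin{equation}\label{eq:S}
\E\bE S^4\le Ch^4 .
\end{equation}
As a function of $\eps$, $F$ is a minimum of finitely many $C^1$ functions, one for each vertex of the polytope of couplings. So almost everywhere
\begin{equation}\label{eq:gradF}
\nabla_{i,j}F=\frac2{Jn}(\mathrm{Id}+B_{i,j})'\,\bE[y_j-\bar y\mid i_j=i],
\end{equation}
where $B_{i,j}$ is the Jacobian matrix of $b_{j,m_{i,j}}$ at $\eps_{i,j}$. Thus $\mathcal E(F)\le Ch^2/n$.

If the marks are changed on a set $\mathcal I$ of indices, the old coupling remains a competitor. Hence $F$ increases by at most
\begin{equation}\label{eq:change}
\frac{Ct}n\sum_{(i,j)\in\mathcal I}\big(\bE[\ell(y)\mid i_j=i]+t\big).
\end{equation}
The Efron--Stein inequality now gives $\E\Var(F\mid\eps)\le Ch^4/n$.

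Let $L_n^K$ be obtained from $L_n(b)$ by projecting each $w[b_j-\bar b]$ on $e_1,\dots,e_K$. Then $\Var(L_n(b)-L_n^K)\le Ch^2t^2/n$. Apply Lemma~\ref{lem:var} to $\E[F\mid\eps]$ and $F^0=Q_n+L_n^K$. By Jensen's inequality, the estimate
\begin{equation}\label{eq:varfinal}
\Var(F-Q_n-L_n(b))\le Ch^4/n
\end{equation}
will follow once we show that
\begin{equation}\label{eq:goal}
\sum_{k=1}^K\E(\mathsf D_{j,k}F-\mathsf A_{j,k}F^0)^2\le Ch^4 .
\end{equation}

\emph{Step 2: proof of \eqref{eq:goal}.} Let $u_k=e_k/\lambda_k$. The definitions and \eqref{eq:gradF} give
\begin{align*}
\tfrac J2\,\mathsf A_{j,k}F^0&=\int u_k\,d(P_{n,j}-\bar P_n)+\int\nabla u_k\cdot(b_j-\bar b)\,d\mu,\\
\tfrac J2\,\mathsf D_{j,k}F&=\bE\big[(\mathrm{Id}+B_{i_j,j})\nabla u_k(x_j)\cdot(y_j-\bar y)\big].
\end{align*}
Let $\zeta_l(u)=\bE[\nabla u(x_l)\cdot\beta_l]-\int\nabla u\cdot b_l\,d\mu$. This is an average of $n$ i.i.d.\ centered variables, and $\E\zeta_l(u)^2\le t^2\|\nabla u\|_2^2/n$. Writing $y_j-\bar y=\frac1J\sum_l(x_j-x_l+\beta_j-\beta_l)$, we obtain for every $u\in C^2(\overline\Omega)$ the identity
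\begin{equation}\label{eq:ward}
\begin{split}
\bE\nabla u(x_j)\cdot(y_j-\bar y)={}&\int u\,d(P_{n,j}-\bar P_n)+\int\nabla u\cdot(b_j-\bar b)\,d\mu+\zeta_j(u)-\bar\zeta(u)\\
&+\frac1J\sum_l\bE\big[\tau_u(x_j,x_l)-(\nabla u(x_j)-\nabla u(x_l))\cdot\beta_l\big].
\end{split}
\end{equation}
Let $\chi(u)$ be the sum of the second line and of $\bE[B_{i_j,j}\nabla u(x_j)\cdot(y_j-\bar y)]$. Then
$$\tfrac J2(\mathsf D_{j,k}F-\mathsf A_{j,k}F^0)=\zeta_j(u_k)-\bar\zeta(u_k)+\chi(u_k).$$
By \eqref{eq:spec}, $\sum_{k\le K}\E\zeta_l(u_k)^2\le t^2n^{-1}\sum_{k\le K}\lambda_k^{-1}\le Ch^4$.

To bound $\chi$, let $u$ be in the span of $e_1,\dots,e_K$. On the segment $[z_l,x_l]$ we have $|\nabla^2u|\le(1+\delta/h)^du^\sharp(z_l)$. Therefore
$$|\nabla u(x_l)-\nabla u(z_l)|\le Su^\sharp(z_l),\qquad|\tau_u(z_l,x_l)|\le S^2u^\sharp(z_l).$$
We also have the algebraic identity
\begin{align*}
\tau_u(x_j,x_l)={}&\tau_u(z_j,z_l)+\tau_u(z_l,x_l)-\tau_u(z_j,x_j)\\
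&+(\nabla u(z_l)-\nabla u(z_j))\cdot(x_l-z_l)-(\nabla u(x_j)-\nabla u(z_j))\cdot(x_l-x_j).
\end{align*}
Use \eqref{eq:H1} and \eqref{eq:H2} for the pair $(z_j,z_l)$, and then Lemma~\ref{lem:spec}. This gives
$$|\chi(u)|\le C\,\bE\Big[S^2\sum_lu^\sharp(z_l)\Big]\le C(\bE S^4)^{1/2}\|\cL u\|_2 .$$
The functional $\chi$ is linear, and the $u_k$ are orthonormal for the norm $\|\cL u\|_2$. Hence $\sum_{k\le K}\chi(u_k)^2\le C\bE S^4$. Together with \eqref{eq:S}, this proves \eqref{eq:goal} and \eqref{eq:varfinal}.

\emph{Step 3: the mean.} Let $\Psi(s)=\E F_n(sb)$, and fix $s\in[0,1]$. Let $g_j(x)$ be $n$ times the expected squared variation when the point $y_{1,j}$ is frozen at $x$ and the other points are those of $F_n(sb)$. This function is locally Lipschitz. Freezing a point at distance at most $t$ from $\Omega$ adds at most $C/n$ to $W_4^4$. So the uniform bound in Theorem~\ref{th:L4} shows that, for almost every such $x$,
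$$|\nabla g_j(x)|\le C(h^4+1/n)^{1/(d+4)}\le Ch^\kappa .$$
The maps $\mathrm{id}+sb_{j,m}$ are diffeomorphisms onto their images. Thus the perturbed array has a density, and the squared variation is almost surely differentiable at it. By dominated convergence and symmetry,
$$\Psi'(s)=\frac1J\sum_{j,m}\int b_{j,m}\cdot\nabla g_j\circ(\mathrm{id}+sb_{j,m})\,d\mu .$$
For a $C^1$ field $v$, the vector measure $v\,d\mu$ and its image under $\mathrm{id}+sb_{j,m}$ differ by at most $Ct\|v\|_{C^1}$ in total variation. Indeed their densities differ by that much, except in a boundary layer of volume $O(t)$. It follows that
\begin{equation}\label{eq:shift}
\Big|\int v\cdot\big(\nabla g_j\circ(\mathrm{id}+sb_{j,m})-\nabla g_j\big)d\mu\Big|\le Cth^\kappa\|v\|_{C^1}.
\end{equation}
Let $\psi_j=w[b_j]$. Then $\|\psi_j\|_{C^2}\le Ct_0$ and $\int b_j\cdot\nabla g_j\,d\mu=\int\nabla\psi_j\cdot\nabla g_j\,d\mu$. Apply \eqref{eq:shift} first with $v=b_{j,m}$ and then with $v=\nabla\psi_j$. With $\bE$ now referring to $F_n(sb)$, we get
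$$\Psi'(s)=\sum_j\int\nabla\psi_j\cdot\nabla g_j\,d\mu+O(t^2h^\kappa)
=\frac2J\sum_j\E\bE\nabla\psi_j(x_j)\cdot(y_j-\bar y)+O(t^2h^\kappa).$$
Take expectations in \eqref{eq:ward}, with $u=\psi_j$ and $sb$ in place of $b$. The empirical terms are centered, and the second line contributes $O(t_0h^2)$. Since $w[b_j-\bar b]=\psi_j-\bar\psi$,
$$\Psi'(s)=2sH(b)+O(t_0h^2+t^2h^\kappa).$$
Hence $\E F=a_n+H(b)+O(t_0h^2+t^2h^\kappa)$. With \eqref{eq:varfinal}, this proves the claim for independent marks.

\emph{Step 4: balanced marks.} Let $(N_1,\dots,N_J)$ be distributed as the counts of $nJ$ independent marks. Put $N_+=\sum_m(N_m-n)_+$, so that $\E N_+^2\le Cn$. Take an array with these counts and relabel its $N_+$ surplus entries so that each value occurs $n$ times. Then apply one uniform permutation to both arrays. This couples independent marks with balanced ones. Given $\eps$, the counts and either array, the two arrays differ at a given index with probability at most $N_+/n$. Using \eqref{eq:change} in both directions and the Cauchy--Schwarz inequality, we find that the two values of $F_n(b)$ differ by at most $Cth/\sqrt n\le Ch^2/\sqrt n$ in $L^1$.
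\end{pf}

We next make the expansion uniform in a finite-dimensional parameter. The grid argument is a variant of the convexity lemma of \citet{Pol}.

\begin{lem}\label{lem:unif}
Let $b^\gamma_{j,m}(x)$ be $C^\infty$ in $(\gamma,x)$ for $\gamma$ near $0\in\R^q$ and $x\in\overline\Omega$, with $b^0=0$. Let $\dot b\gamma$ be its linear part in $\gamma$. For either kind of marks, set
$$\cR_n(\gamma)=F_n(b^\gamma)-a_n-Q_n-L_n(\dot b\gamma)-H(\dot b\gamma).$$
For all $M,\eta>0$, the variable $\sup_{|\gamma|\le Mh}(|\cR_n(\gamma)|-\eta|\gamma|^2)_+$ is $O_P(r_n^2)$, and it is $o_P(1/n)$ if $d\le3$.
\end{lem}

\begin{pf}{Proof}
The function $F_n(b^\gamma)$ is a minimum of functions of $\gamma$ with uniformly bounded Hessians. So $\cR_n(\gamma)-C|\gamma|^2$ is concave near $0$ for a deterministic $C$. Take a cubic grid of mesh $sr$, with $0<s\le1$ and $r$ small. Then $\cR_n(\gamma)$ is at least its minimum over the vertices of the cell containing $\gamma$, minus $Cs^2r^2$. If $\gamma_0$ is such a vertex, we also have $\cR_n(\gamma)\le2\cR_n(\gamma_0)-\cR_n(2\gamma_0-\gamma)+Cs^2r^2$. Therefore
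\begin{equation}\label{eq:grid}
\E\sup_{|\gamma|\le r}|\cR_n(\gamma)|\le Cs^{-q}\sup_{|\gamma|\le Cr}\E|\cR_n(\gamma)|+Cs^2r^2 .
\end{equation}
Let $r_n\le r\le2Mh$. Replacing $b^\gamma$ by $\dot b\gamma$ in $L_n$ and $H$ costs $O(r^2/\sqrt n+r^3)$ in $L^1$. So Proposition~\ref{prop:marks} bounds the supremum on the right by $Cr^2(h^2/r+h^\kappa)$. Choosing $s^{q+2}=(h^2/r+h^\kappa)/2$, we obtain
\begin{equation}\label{eq:shell}
\E\sup_{|\gamma|\le r}|\cR_n(\gamma)|\le Cr^2(h^2/r+h^\kappa)^{2/(q+2)}.
\end{equation}
Let $N\ge1$ and apply Markov's inequality on $O(\log n)$ dyadic shells. The probability that $|\cR_n(\gamma)|>\eta|\gamma|^2$ for some $\gamma$ with $Nr_n\le|\gamma|\le Mh$ is at most $C\eta^{-1}N^{-2/(q+2)}+o(1)$. On the ball $|\gamma|\le Nr_n$ we use \eqref{eq:shell} directly, noting that $h^2\sqrt n\to0$ when $d\le3$.
\end{pf}

Let $Y_n=\frac{2\sqrt n}J\sum_j\int w_j\,dP_{n,j}$. For a permutation $\sigma$ of the $nJ$ indices, let $Q_n^\sigma$ and $Y_n^\sigma$ be computed from the array $(\eps_{\sigma(i,j)})$. When $\sigma$ is independent of $\eps$, this pair has the same law as $(Q_n,Y_n)$.

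\begin{lem}\label{lem:clt}
Let $\sigma_1,\sigma_2$ be independent uniform permutations, independent of $\eps$. If $d\le3$, the pairs $(nQ_n^{\sigma_s},Y_n^{\sigma_s})$, $s=1,2$, converge jointly in law to independent copies of $(Q,Y)$. If $d=4$, the variables $nQ_n^{\sigma_s}/\sqrt{\log n}$ converge jointly to independent $\mathcal N(0,\varsigma^2)$ variables.
\end{lem}

\begin{pf}{Proof}
For an index $a=\sigma_s(i,j)$, let $v_a^s=(\mathbf 1_{l=j}-1/J)_{l\le J}\in\R^J$. Then $\frac1n\sum_av_a^s(v_a^s)'$ is the covariance matrix of $(\tilde\xi_{j,1})_{j\le J}$, while $\frac1n\sum_av_a^1(v_a^2)'\to0$ in probability. We argue conditionally on the permutations.

Let $d\le3$. By Lindeberg's theorem, the vectors $\Xi_k^s=n^{-1/2}\sum_av_a^se_k(\eps_a)$, for finitely many $(s,k)$, converge jointly to independent copies of $(\tilde\xi_{j,1})_{j\le J}$. By the law of large numbers, the $k$th term of $nQ_n^{\sigma_s}$ is $(|\Xi_k^s|^2-(J-1))/(J\lambda_k)+o_P(1)$. Since $\sum_jw_j=0$, we also have $Y_n^{\sigma_s}=\frac2J\sum_{j,k}(\Xi_k^s)_j\int w_je_k\,d\mu$. The tails of both series are uniformly small in $L^2$, because $\sum_k\lambda_k^{-2}<\infty$ and $w_j\in L^2(\mu)$. The first claim follows.

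Let $d=4$. Weyl's law gives $k\sim|\Omega|\lambda_k^2/(32\pi^2)$, so $\Var(nQ_n)\sim\varsigma^2\log n$ by \eqref{eq:varQ}. Up to an error of variance $O(n^{-1}\log n)$,
$$nQ_n^{\sigma_s}=\frac1{J(n-1)}\sum_{a\ne a'}(v_a^s\cdot v_{a'}^s)\,G_n(\eps_a,\eps_{a'}).$$
The correlation of these two sums tends to $0$. A fixed nonzero linear combination of them has the form $Z=\sum_{a<a'}c_{aa'}G_n(\eps_a,\eps_{a'})$, with $|c_{aa'}|\le C/n$ and variance of order $\log n$. By Theorem 2.1 of \citet{dJ}, such a degenerate form is asymptotically normal provided that the terms containing any one index carry a uniformly negligible share of the variance, and that $\E Z^4/(\Var Z)^2\to3$.

The share is $O(1/n)$. In the expansion of $\E Z^4-3(\Var Z)^2$, only four-cycles and products involving at most three indices remain. As $|G_n|\le C\sqrt n$ by \eqref{eq:spec},
$$|\E Z^4-3(\Var Z)^2|\le C\sum_k\lambda_k^{-4}+\frac Cn\iint G_n^4\,d\mu\,d\mu\le C\log n .$$
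The Cram\'er--Wold device completes the proof.
\end{pf}

\begin{pf}{Proof of Theorems \ref{th:est} and \ref{th:null}}
We first localize the estimator. Extend the $w_j$ to compactly supported $C^2$ functions on $\R^d$, keeping $\sum_jw_j=0$. For any plan $\pi$ with marginals $\mu_j(\theta)$,
$$\Big|\sum_j\int w_j\,d\mu_j(\theta)\Big|=\Big|\int\sum_j\big(w_j(y_j)-w_j(\bar y)\big)d\pi\Big|\le C\int\ell\,d\pi .$$
By Taylor's formula, the sum on the left is $\frac J2\Phi(\theta-\theta^\star)+O(|\theta-\theta^\star|^2)$. With \ref{A3} and compactness, this gives $\sqrt{U(\theta)}\ge c|\theta-\theta^\star|$ on $\Theta$. By \eqref{eq:lip} and \eqref{eq:match}, $\sup_\Theta|\sqrt{U_n}-\sqrt U|=O_P(h)$. Hence $\hat\gamma=\hat\theta_n-\theta^\star=O_P(h)$.

Apply Lemma~\ref{lem:unif} to $b^\gamma_{j,m}=\varphi_{j,\theta^\star+\gamma}\circ\varphi_{j,\theta^\star}^{-1}-\mathrm{id}$. We get
\begin{equation}\label{eq:Un}
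U_n(\theta^\star+\gamma)=a_n+Q_n+n^{-1/2}Y_n\cdot\gamma+\tfrac12\gamma'\Phi\gamma+\cR_n(\gamma),
\end{equation}
where $Y_n=O_P(1)$. The inequality $U_n(\hat\theta_n)\le U_n(\theta^\star)$ and the lemma, with $\eta$ small, yield $c|\hat\gamma|^2\le O_P(n^{-1/2})|\hat\gamma|+O_P(r_n^2)$. Thus $\hat\gamma=O_P(r_n)$ and $T_n=a_n+Q_n+O_P(r_n^2)$.

If $d\le3$, the lemma shows that $\cR_n=o_P(1/n)$ at any random point of size $O_P(n^{-1/2})$. Comparing the values of \eqref{eq:Un} at $\hat\gamma$ and at $-n^{-1/2}\Phi^{-1}Y_n$, we obtain
$$\sqrt n\,\hat\gamma=-\Phi^{-1}Y_n+o_P(1),\qquad n(T_n-a_n)=nQ_n-\tfrac12Y_n'\Phi^{-1}Y_n+o_P(1).$$
If $d=4$, we have $n(T_n-a_n)=nQ_n+O_P(1)$. In both cases Lemma~\ref{lem:clt} gives the stated limits.
\end{pf}

\begin{pf}{Proof of Theorem \ref{th:test}}
The array $(\eps_{\sigma(i,j)})$ is i.i.d.\ and independent of $\sigma$. Let $m_{i,j}$ be the column of $\sigma(i,j)$. These marks are balanced. For $\gamma=(\gamma_1,\gamma_2)\in\R^{2p}$, set
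$$b^\gamma_{j,m}=\varphi_{j,\theta^\star+\gamma_1+\gamma_2}\circ\varphi_{j,\theta^\star+\gamma_2}^{-1}\circ\varphi_{m,\theta^\star+\gamma_2}\circ\varphi_{m,\theta^\star}^{-1}-\mathrm{id}.$$
Then $U_n^\sigma(\hat\theta_n+\gamma_1)$ is $F_n(b^\gamma)$, computed from the permuted array, at $\gamma_2=\hat\gamma$. The linear part of $b^\gamma_{j,m}$ is $R_j\gamma_1+R_m\gamma_2$. After averaging over $m$ and centering over $j$ it becomes $(R_j-\bar R)\gamma_1$, which does not involve $\gamma_2$. Hence
$$U_n^\sigma(\hat\theta_n+\gamma_1)=a_n+Q_n^\sigma+n^{-1/2}Y_n^\sigma\cdot\gamma_1+\tfrac12\gamma_1'\Phi\gamma_1+\cR_n(\gamma_1,\hat\gamma).$$
The bound of Lemma~\ref{lem:unif} is uniform in $\gamma$, so it applies at the random point $\hat\gamma=O_P(n^{-1/2})$.

Each $X^\sigma_{i,j}$ is within $C|\hat\gamma|$ of $\varphi_{j,\theta^\star}^{-1}(\eps_{\sigma(i,j)})$. So $\sup_\Theta|\sqrt{U_n^\sigma}-\sqrt U|=O_P(h)$, and the minimizers of $U_n^\sigma$ are within $O_P(h)$ of $\theta^\star$. The argument of the previous proof now gives
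$$n(T_n^\sigma-a_n)=\begin{cases}nQ_n^\sigma-\frac12(Y_n^\sigma)'\Phi^{-1}Y_n^\sigma+o_P(1),&d\le3,\\ nQ_n^\sigma+O_P(1),&d=4.\end{cases}$$
By Lemma~\ref{lem:clt}, the normalized statistics for two independent permutations converge jointly to independent copies of the limit in Theorem~\ref{th:null}.

This limit has a continuous distribution function $\mathsf G$. For $d\le3$ this is because it is, up to a constant, a Gaussian quadratic form of infinite rank. Let $\hat{\mathsf G}_n$ be the conditional distribution function of the normalized $T_n^\sigma$ given the data. As in \citet{Hoe}, the joint convergence gives $\E\hat{\mathsf G}_n(x)\to\mathsf G(x)$ and $\E\hat{\mathsf G}_n(x)^2\to\mathsf G(x)^2$. Hence $\hat{\mathsf G}_n\to\mathsf G$ uniformly, in probability. By Theorem~\ref{th:null}, $\hat p_n$ converges in law to the uniform distribution on $(0,1)$.

Under the alternative, $T_n\to\inf_\Theta U>0$ in probability by \eqref{eq:lip}. On the other hand $T_n^\sigma\le U_n^\sigma(\hat\theta_n)$, which is the squared variation of a uniformly random partition of the residuals into $J$ equal groups. The residuals lie in a fixed compact set. Divide it into finitely many cells of small diameter. Given the data, the proportion of each group in each cell has the pooled proportion as its mean, and variance at most $1/n$. So $T_n^\sigma\to0$ in probability, and $\E\hat p_n=\p(T_n^\sigma\ge T_n)\to0$.
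\end{pf}

\begin{pf}{Proof of Theorem \ref{th:fail}}
Let $s_0=\int|x|^2d\mu$ and $s_j=\int|x|^2dP_{n,j}$. Assumption \ref{A2} is clear. So is \ref{A3}, because $U(\theta)=s_0(\theta-1)^2/4$ and $\Phi=s_0/2$. For $d\ge5$ we have $n^{-1/2}=o(h^2)$, and $a_n$ is of order $h^2$. By \eqref{eq:varQ} and Theorem~\ref{th:main}, $Q_n=o_P(h^4)$ and $U_n(1)=a_n+o_P(h^4)$.

The optimal matching does not depend on $\theta>0$. Thus $4U_n(\theta)=\theta^2s_1-2\theta s_{12}+s_2$, where $s_{12}$ is the maximum of $\int x\cdot x'$ over the couplings of $P_{n,1}$ and $P_{n,2}$. It follows that $U_n''=s_1/2$ and
$$U_n'(1)=U_n(1)+(s_1-s_2)/4=a_n+o_P(h^2).$$
Minimizing this quadratic gives
\begin{equation}\label{eq:bias}
\hat\theta_n-1=-\frac{2a_n}{s_0}+o_P(h^2),\qquad T_n=a_n-\frac{a_n^2}{s_0}+o_P(h^4).
\end{equation}

Let $\vartheta=(1+\hat\theta_n)/2$ and $\gamma_n=(\hat\theta_n-1)/(\hat\theta_n+1)=O_P(h^2)$. The residuals are $\vartheta(1+\gamma_n)\eps_{i,1}$ and $\vartheta(1-\gamma_n)\eps_{i,2}$. Therefore $U_n^\sigma(\hat\theta_n)=\vartheta^2F_n(b^{\gamma_n})$, computed from the permuted array with balanced marks, where $b^\gamma_{j,1}(x)=\gamma x$ and $b^\gamma_{j,2}(x)=-\gamma x$.

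For this family $t_0=0$ and $L_n=H=0$. Proposition~\ref{prop:marks} gives $\E|\cR_n(\gamma)|=o(h^4)$, uniformly in $|\gamma|\le Mh^2$, for each $M$. By \eqref{eq:grid}, with $s$ tending to $0$ slowly, $\sup_{|\gamma|\le Mh^2}|\cR_n(\gamma)|=o_P(h^4)$. Hence $F_n(b^{\gamma_n})=a_n+o_P(h^4)$. Using \eqref{eq:bias} twice,
$$T_n^\sigma\le\vartheta^2F_n(b^{\gamma_n})=a_n-\frac{2a_n^2}{s_0}+o_P(h^4)=T_n-\frac{a_n^2}{s_0}+o_P(h^4).$$
Since $a_n^2\ge ch^4$, we conclude that $\E\hat p_n=\p(T_n^\sigma\ge T_n)\to0$.
\end{pf}

\begin{thebibliography}{99}\small

\bibitem[Agueh and Carlier(2011)]{AC}
Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

\bibitem[Ajtai et al.(1984)]{AKT}
Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica} 4, 259--264.

\bibitem[Ambrosio et al.(2019)]{AST}
Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 433--477.

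\bibitem[Bernton et al.(2019)]{BJGR}
Bernton, E., Jacob, P.~E., Gerber, M. and Robert, C.~P. (2019). On parameter estimation with the Wasserstein distance. \emph{Inf. Inference} 8, 657--676.

\bibitem[Bojarski and Haj{\l}asz(1993)]{BH}
Bojarski, B. and Haj{\l}asz, P. (1993). Pointwise inequalities for Sobolev functions and some applications. \emph{Studia Math.} 106, 77--92.

\bibitem[Caracciolo et al.(2014)]{CLPS}
Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. \emph{Phys. Rev. E} 90, 012118.

\bibitem[Carlier et al.(2025)]{CDM}
Carlier, G., Delalande, A. and M\'erigot, Q. (2025). Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.} 25.

\bibitem[Dacorogna and Moser(1990)]{DM}
Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1--26.

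\bibitem[de Jong(1987)]{dJ}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem[del Barrio et al.(2025)]{survey}
del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

\bibitem[del Barrio et al.(2019)]{DGLL}
del Barrio, E., Gordaliza, P., Lescornel, H. and Loubes, J.-M. (2019). Central limit theorem and bootstrap procedure for Wasserstein's variations with an application to structural relationships between distributions. \emph{J. Multivariate Anal.} 169, 341--362.

\bibitem[del Barrio et al.(2015)]{DLL}
del Barrio, E., Lescornel, H. and Loubes, J.-M. (2015). A statistical analysis of a deformation model with Wasserstein barycenters: estimation procedure and goodness of fit test. arXiv preprint.

\bibitem[del Barrio and Loubes(2019)]{DL19}
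del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47, 926--951.

\bibitem[Feng(2026)]{Feng}
Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

\bibitem[Feng and Mordant(2026)]{FeM}
Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

\bibitem[Freitag and Munk(2005)]{FM05}
Freitag, G. and Munk, A. (2005). On Hadamard differentiability in $k$-sample semiparametric models, with applications to the assessment of structural relationships. \emph{J. Multivariate Anal.} 94, 123--158.

\bibitem[Goldman et al.(2021)]{GHO}
Goldman, M., Huesmann, M. and Otto, F. (2021). Quantitative linearization results for the Monge--Amp\`ere equation. \emph{Comm. Pure Appl. Math.} 74, 2483--2560.

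\bibitem[Goldman et al.(2026)]{GKT}
Goldman, M., Koch, L. and Trevisan, D. (2026). Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660.

\bibitem[Goldman and Trevisan(2021)]{GT}
Goldman, M. and Trevisan, D. (2021). Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.} 2, 341--362.

\bibitem[Gonz\'alez-Sanz et al.(2026)]{GMS}
Gonz\'alez-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

\bibitem[Griepentrog et al.(2008)]{GHKR}
Griepentrog, J.~A., H\"oppner, W., Kaiser, H.-C. and Rehberg, J. (2008). A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. \emph{Note Mat.} 28, 177--193.

\bibitem[Hoeffding(1952)]{Hoe}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

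\bibitem[Hundrieser et al.(2023)]{HMWM}
Hundrieser, S., Mordant, G., Weitkamp, C.~A. and Munk, A. (2023). Empirical optimal transport under estimated costs: distributional limits and statistical applications. arXiv:2301.01287.

\bibitem[Kono(2026)]{Kono}
Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

\bibitem[Munk and Czado(1998)]{MC}
Munk, A. and Czado, C. (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. \emph{J. R. Stat. Soc. Ser. B} 60, 223--241.

\bibitem[Pollard(1991)]{Pol}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Talagrand and Yukich(1993)]{TY}
Talagrand, M. and Yukich, J.~E. (1993). The integrability of the square exponential transportation cost. \emph{Ann. Appl. Probab.} 3, 1100--1111.

\bibitem[Troianiello(1987)]{Tro}
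Troianiello, G.~M. (1987). \emph{Elliptic Differential Equations and Obstacle Problems}. Plenum, New York.

\bibitem[Xu(2026)]{Xu}
Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

\end{thebibliography}
\end{document}
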